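\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\vac}{\mathrm{vac}}

\title{Generalization of Quantum Neural Networks with Sample Size Logarithmic in the Dimension of the Dynamical Lie Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a matchgate quantum neural network with a local readout has generalization gap $\mathcal{O}(\sqrt{\log\dim(\g)/M})$, where $\g$ is its dynamical Lie algebra $\mathfrak{so}(2n)$ and $M$ is the number of training data.
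The bound holds at every depth and for arbitrary input states, and it is optimal in both $\dim(\g)$ and $M$.
The resulting sample size is exponentially smaller than those obtained by counting parameters or dimensions.
The bound extends to every simple dynamical Lie algebra that acts irreducibly on a space much larger than itself, when the readout is built from a few local generators.
For the transverse field Ising model read out on its first qubit, the open chain needs $\mathcal{O}(1)$ data, whereas the closed chain needs $\Omega(n)$ data although its algebra is smaller.
The main tool is a norm inequality for products of matrix-valued Majorana operators that does not depend on the number of modes.
\end{abstract}

\section{Introduction}
A basic question in quantum machine learning is how many training data a quantum neural network needs in order to generalize.
The dynamical Lie algebra (DLA) $\g$ of the generators governs barren plateaus (BPs) \cite{ragone} and overparameterization \cite{larocca23}, and Ohno \cite{ohno} asked how it governs generalization.
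He bounded the generalization gap by $\tilde{\mathcal{O}}(\sqrt{N_t\dim(\g)/M})$ for $N_t$ trainable gates and $M$ data, and recommended $n$-qubit models with $\dim(\g)=\mathcal{O}(n)$.

In this study, we consider the situation that makes a DLA attractive for model design: a small algebra acts irreducibly on a very large space, and a local observable is measured.
We show that the number of data required is then only \emph{logarithmic} in $\dim(\g)$.
The contributions are as follows.
\begin{enumerate}
\item For matchgate networks, the gap is $\mathcal{O}(\sqrt{k^3\log n/M})$, where $k$ counts the fermionic modes touched by the readout and by any inserted fixed or data-dependent gates (Theorem \ref{thm1}). No assumption is made on the depth, the encoding, or the training algorithm.
\item A bound $\mathcal{O}(\sqrt{\log\dim(\g)/M})$ holds for a class of DLAs specified only by dimensions and by numbers of eigenvalues (Theorem \ref{thm2}).
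\item The order $\sqrt{\log n/M}$ is attained for every non-constant, parity-preserving local readout (Theorem \ref{thm3}).
\item For the two Ising generator sets compared in \cite{ohno}, the order of the sample complexities is opposite to the order of the DLA dimensions (Theorem \ref{thm4}).
\end{enumerate}

Several other generalization bounds are available.
Caro et al.\ \cite{caro} and Du et al.\ \cite{du} obtained $\tilde{\mathcal{O}}(\sqrt{N_t/M})$ from covering numbers, and bounds polynomial in $N_t$ for Pauli generators appear in \cite{ohno26}.
Banchi et al.\ \cite{banchi} gave a bound that depends on the encoded ensemble, and Rodriguez-Grasa et al.\ \cite{pacbayes} gave one that depends on the trained parameters.
For fermionic networks with non-Gaussian inputs, Kerenidis \cite{kerenidis} derived from \cite{caro} sample sizes $\tilde{\mathcal{O}}(n^2)$ and $\tilde{\mathcal{O}}(n)$ for two architectures.
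We are not aware of an earlier logarithmic bound that covers all depths, all input states, and readouts of degree higher than two in the fermionic operators.

\section{Related work}
In this section, we explain where the closest earlier arguments stop, and which ideas we borrow.

Ohno \cite{ohno} covers the dynamical Lie group in the operator norm.
Such a cover has exponentially many elements in $\dim(\g)$, so a logarithmic bound must use the readout.
For a matchgate circuit with a monomial readout, the output is a correlation function $\Tr[\rho\,\gamma(u_1)\cdots\gamma(u_k)]$ of Majorana operators along trainable unit vectors $u_i\in\mathbb{R}^{2n}$.
The existing tools give the following:
\begin{itemize}
\item Covering the vectors $u_i$ gives a sample size $\tilde{\mathcal{O}}(kn)$.
\item For $k=2$, the correlations form a matrix of bounded operator norm. The matrix Khintchine inequality \cite{tropp} then gives $\mathcal{O}(\log n)$, as in the learning of quantum states \cite{aaronson,cheng}.
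\item For $k\geq3$, the correlations form a tensor of bounded injective norm, and the general tensor inequalities of \cite{bgjlr} lose a power of $n$. Treating the tensor as a matrix also loses a power of $n$, because pairing produces large eigenvalues in reduced density matrices \cite{yang}. The bounds of Christiansen \cite{christiansen} and Visconti \cite{visconti} on these matrices concern the Hilbert--Schmidt norm, which grows with $n$ as well.
\end{itemize}
We show that the correlation tensor of any fermionic state is a \emph{sum} of pieces, each of which is bounded independently of $n$ when read as a matrix in its own way (Lemmas \ref{lem:word} and \ref{lem:factor}).

The ingredients we borrow are the following.
Transposition of fermionic operators amounts to multiplying each Majorana operator by $i$ \cite{ssr}, and we realize this multiplication by the fermionic Mehler formula \cite{carlenlieb} with an imaginary parameter.
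Row and column norms come from the noncommutative Khintchine inequalities \cite{lpp}; see \cite{hm,fock} for Fock space approaches to them.
Lemma \ref{lem:factor} follows the pattern of the Christensen--Sinclair and Paulsen--Smith factorization theorem \cite[Chapter 17]{paulsen}.
Lemma \ref{lem:rac} is a variant of Nayak's bound on random access codes \cite{nayak}; such bounds were brought into learning theory by Aaronson \cite{aaronson}.

\section{Preliminaries}
We collect the definitions used below.
All spaces are finite-dimensional, and $\|\cdot\|$ is the Euclidean norm or the operator norm.

\begin{definition}(DLA)
The DLA $\g$ of Hermitian generators $H_l$ is the real Lie algebra generated by the $iH_l$.
It is the direct sum of its center and of compact simple ideals.
The finite products of the gates $\exp(i\theta H_l)$ form the dynamical Lie group $\exp(\g)$.
\end{definition}

\begin{definition}(Majorana operators)
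For even $N$, let $\gamma_1,\ldots,\gamma_N$ be Hermitian operators on $\F=(\mathbb{C}^2)^{\otimes N/2}$ with $\gamma_a\gamma_{a'}+\gamma_{a'}\gamma_a=2\delta_{aa'}I$.
They generate the algebra $\Cl_N$ of all operators on $\F$.
We write $\gamma(u)\coloneqq\sum_au_a\gamma_a$, which is unitary for a real unit vector $u$.
An operator is \emph{supported on $k$ modes} if it is a polynomial in $\gamma(e_1),\ldots,\gamma(e_k)$ for some orthonormal $e_1,\ldots,e_k\in\mathbb{R}^N$.
\end{definition}
On $n$ qubits, $N=2n$, and we take
\begin{equation*}
\gamma_{2j-1}=\sigma^x_1\cdots\sigma^x_{j-1}\sigma^z_j,\qquad\gamma_{2j}=\sigma^x_1\cdots\sigma^x_{j-1}\sigma^y_j .
\end{equation*}
Then $\sigma^x_j=i\gamma_{2j-1}\gamma_{2j}$ and $\sigma^z_j\sigma^z_{j+1}=i\gamma_{2j}\gamma_{2j+1}$.
The parity $\mathsf{P}=\prod_j\sigma^x_j$ anticommutes with every $\gamma_a$.
An operator on $w$ consecutive qubits that commutes with $\mathsf{P}$ is supported on $2w$ modes.

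\begin{definition}(Matchgate circuit)
The generators $\sigma^x_j$ and $\sigma^z_j\sigma^z_{j+1}$ have the DLA $\mathfrak{so}(2n)$, spanned by the $\gamma_a\gamma_{a'}$ with $a<a'$.
An element $V$ of its group is a matchgate circuit.
It satisfies $V^\dagger\gamma(u)V=\gamma(R_Vu)$ with $R_V\in SO(2n)$, and every rotation occurs.
\end{definition}

\begin{definition}(Rademacher complexity)
For a class $\mathcal{H}$ of real functions and inputs $x_1,\ldots,x_M$,
\begin{equation*}
\mathcal{R}(\mathcal{H})\coloneqq\frac1M\,\mathbb{E}\sup_{h\in\mathcal{H}}\sum_{j=1}^M\epsilon_jh(x_j),
\end{equation*}
where the $\epsilon_j$ are independent uniform signs.
\end{definition}
Let $\mathcal{L}$ and $\hat{\mathcal{L}}$ be the expected and empirical risks for a loss that is $1$-Lipschitz in the prediction and takes values in $[0,1]$.
With probability at least $1-\delta$ over $M$ independent data, every $h\in\mathcal{H}$ satisfies \cite{mohri}
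\begin{equation}\label{eq:gap}
\mathcal{L}(h)-\hat{\mathcal{L}}(h)\leq2\mathcal{R}(\mathcal{H})+3\sqrt{\frac{\ln(2/\delta)}{2M}} .
\end{equation}
The left-hand side is the generalization gap.

\section{Methods}
We first prove the lemmas needed for Theorems \ref{thm1} and \ref{thm2}.
We then use them to store a trained network in a quantum state of logarithmically many qubits, from which its output on any input can be estimated.
This state is only a device of the proof.

\subsection{Useful lemmas}
Let $c_1,\ldots,c_N$ be fermionic annihilation operators on an auxiliary Fock space $\F'$, with vacuum $\ket{\vac}$ and number operator $\mathsf{N}=\sum_ac_a^\dagger c_a$.
On $\F\otimes\F'$, the operators $\gamma_a$ and $\gamma'_a\coloneqq\mathsf{P}\otimes(c_a+c_a^\dagger)$ are $2N$ Majorana operators, so they generate an isometric copy of $\Cl_{2N}$.
Since $(\pm i)^2+(\sqrt2)^2=1$, the formulas
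\begin{equation}
\Phi_\pm(\gamma_a)\coloneqq\pm i\gamma_a+\sqrt2\,\gamma'_a
\end{equation}
preserve the anticommutation relations and define algebra homomorphisms on $\Cl_N$.
We apply them entrywise to matrices over $\Cl_N$.
They satisfy $\Phi_+(W^\dagger)=\Phi_-(W)^\dagger$.

\begin{lemma}\label{lem:transpose}
Every positive semidefinite $Z\in\Cl_N$ satisfies $\|Z\|\leq2\,\|\bra{\vac}\Phi_+(Z)\ket{\vac}\|$.
\end{lemma}
\begin{proof}
A nonempty product of distinct $\gamma'_a$ has zero vacuum expectation.
Hence the map $Z\mapsto\tilde Z\coloneqq\bra{\vac}\Phi_+(Z)\ket{\vac}$ multiplies a product of $r$ distinct $\gamma_a$ by $i^r$.
For even $r$, we have $i^r=(-1)^{r(r-1)/2}$, which is the sign obtained by reversing the order of the factors.
Reversal is an anti-automorphism of $\Cl_N$ that commutes with the adjoint, so it preserves the norm.
Thus the even parts, defined by $Z_{\rm ev}=(Z+\mathsf{P}Z\mathsf{P})/2$, satisfy $\|Z_{\rm ev}\|=\|\tilde Z_{\rm ev}\|\leq\|\tilde Z\|$.
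Finally, $0\leq Z\leq2Z_{\rm ev}$.
\end{proof}

\begin{lemma}\label{lem:fock}
Let $H$ and $A_1,\ldots,A_N$ be Hermitian operators on a common space, with $\|\sum_aA_a^2\|\leq s^2$, and let $B=\sum_aA_a\otimes c_a$.
Then
\begin{equation}
\left\|e^{-\mathsf{N}}\exp(iH\otimes I+B+B^\dagger)\right\|\leq e^{5s^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varphi_t=e^{-t\mathsf{N}}e^{t(iH+B+B^\dagger)}\varphi_0$ for $0\leq t\leq1$.
Then $\dot\varphi_t=(-\mathsf{N}+iH+e^tB+e^{-t}B^\dagger)\varphi_t$.
Put $\nu=\|\mathsf{N}^{1/2}\varphi_t\|$.
The Cauchy--Schwarz inequality gives $|\langle\varphi_t,B\varphi_t\rangle|=|\sum_a\langle A_a\varphi_t,c_a\varphi_t\rangle|\leq s\nu\|\varphi_t\|$.
Therefore
\begin{equation*}
\frac12\frac{d}{dt}\|\varphi_t\|^2\leq-\nu^2+2\cosh(1)\,s\nu\|\varphi_t\|\leq\cosh^2(1)\,s^2\|\varphi_t\|^2 .
\end{equation*}
We integrate and use $\cosh^2(1)<5/2$.
\end{proof}

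For $Y=\sum_aX_a\otimes\gamma_a$ with square matrices $X_a$ of any common size, we define
\begin{equation*}
\|Y\|_{\rm rc}\coloneqq\max\Big\{\Big\|\sum_aX_a^\dagger X_a\Big\|,\ \Big\|\sum_aX_aX_a^\dagger\Big\|\Big\}^{1/2}.
\end{equation*}
Fix an integer $L\geq1$, and put $K\coloneqq10\sqrt L$.

\begin{definition}(Letters and words)
A \emph{letter} is a block-diagonal matrix over $\Cl_N$, each of whose blocks is one of the following: a scalar of modulus at most one; an operator $\gamma(w)$ with $w\in\mathbb{C}^N$ and $\|\gamma(w)\|\leq1$; or an operator $Y$ with $\|Y\|_{\rm rc}\leq1/K$.
A \emph{word of length $j$} is a product
\begin{equation*}
W=\alpha_jG_j\alpha_{j-1}\cdots\alpha_1G_1\alpha_0,
\end{equation*}
where the $G_i$ are letters, the $\alpha_i$ are rectangular scalar matrices of norm at most one, and $\alpha_0$ has a single column.
Thus $W$ maps $\F$ to $\mathbb{C}^p\otimes\F$ for some $p$.
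\end{definition}
A single letter can have norm $\sqrt N/K$, as $X_a=\gamma_a/(K\sqrt N)$ shows.
The next lemma says that a word of length $L$ cannot make use of this large norm.

\begin{lemma}\label{lem:word}
Every word of length at most $L$ satisfies $\|W\|^2\leq e$.
\end{lemma}
\begin{proof}
Let $\mu_j$ be the supremum of $\|W\|^2$ over all even $N$ and all words of length $j$.
Then $\mu_0=1$, and it suffices to prove by induction that $\mu_{j+1}\leq(1+1/L)\mu_j$ for $j<L$.

Let $W$ be a word of length $j$, and let $Y$ have Hermitian coefficients $X_a$ and $\|Y\|_{\rm rc}\leq1/K$.
Write $Y'=\sum_aX_a\otimes\gamma'_a$.
For real $\beta$, Lemma \ref{lem:transpose} gives
\begin{equation}\label{eq:rotate}
\|W^\dagger e^{\beta Y}W\|\leq2\left\|\bra{\vac}\Phi_-(W)^\dagger\exp\big(i\beta Y+\sqrt2\,\beta Y'\big)\,\Phi_+(W)\ket{\vac}\right\| .
\end{equation}
We have $\|\Phi_\pm(\gamma(w))\|\leq(1+\sqrt2)\|\gamma(w)\|$, and $\Phi_\pm$ multiplies $\|\cdot\|_{\rm rc}$ by $\sqrt3$.
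Hence $\Phi_\pm(G)/3$ is a letter over $\Cl_{2N}$ for every letter $G$, and $\|\Phi_\pm(W)\|\leq3^j\sqrt{\mu_j}$.
Each letter creates at most one auxiliary particle, so
\begin{equation*}
\|e^{\mathsf{N}}\Phi_-(W)\ket{\vac}\|\leq(3e)^j\sqrt{\mu_j}.
\end{equation*}
We insert $e^{\mathsf{N}}e^{-\mathsf{N}}$ to the left of the exponential in Eq.\ (\ref{eq:rotate}), and apply Lemma \ref{lem:fock} with $H=\beta Y$ and $A_a=\sqrt2\beta X_a\otimes\mathsf{P}$.
The result is
\begin{equation}
\|W^\dagger e^{\beta Y}W\|\leq2(9e)^j\mu_j\,e^{5\beta^2/K^2}.
\end{equation}
For $\beta\geq2$ and real $y$, we have $y^2\leq1+e^{-\beta}(e^{\beta y}+e^{-\beta y})$.
Taking $\beta=10L$, we obtain
\begin{equation}\label{eq:step}
W^\dagger Y^\dagger YW\leq W^\dagger W+4(9e)^je^{-5L}\mu_jI\leq W^\dagger W+\frac{\mu_j}{L}I,
\end{equation}
where the second inequality uses $4(9e)^j\leq e^{4L}$ and $e^{-L}\leq1/L$.
Eq.\ (\ref{eq:step}) also holds for non-Hermitian coefficients, as is seen by applying it to
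$\left(\begin{smallmatrix}0&Y^\dagger\\Y&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}W\\0\end{smallmatrix}\right)$.

After a permutation of its blocks, any letter is $G=G'\oplus Y$ with $\|G'\|\leq1$ and $\|Y\|_{\rm rc}\leq1/K$.
Split the column $W$ into the two corresponding parts, which are words of length $j$.
Applying Eq.\ (\ref{eq:step}) to the second part gives $W^\dagger G^\dagger GW\leq W^\dagger W+(\mu_j/L)I$.
Thus $\mu_{j+1}\leq(1+1/L)\mu_j$.
\end{proof}

\begin{lemma}\label{lem:factor}
For every unit vector $\psi\in\F$, there are operators $Q_0\geq Q_1\geq\cdots\geq Q_L=I$ with $\braket{\psi|Q_0|\psi}\leq3$ such that the maps $\Theta_i(A)\coloneqq Q_i^{1/2}AQ_{i-1}^{-1/2}$, $1\leq i\leq L$, have the following properties.
\begin{enumerate}
\item[(a)] $\|\Theta_i(I)\|\leq1$, and $\|\Theta_i(\gamma(u))\|\leq1$ for all real unit vectors $u$.
\item[(b)] $\Theta_i(\gamma_a)=R_{i,a}+C_{i,a}$, where $\|\sum_aR_{i,a}R_{i,a}^\dagger\|\leq K^2$ and $\|\sum_aC_{i,a}^\dagger C_{i,a}\|\leq K^2$.
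\end{enumerate}
\end{lemma}
\begin{proof}
For $\Psi\in\mathbb{C}^p\otimes\F$, let $[\Psi]$ be the partial trace of $\ket{\Psi}\bra{\Psi}$ over $\mathbb{C}^p$.
Let $\mathcal{T}$ be the set of all pairs $([\Psi],[G\Psi])$, where $G$ is a letter.
It is a convex cone, because letters are closed under direct sums.
For $\varepsilon>0$ and $\rho'_0=\ket{\psi}\bra{\psi}$, consider
\begin{equation*}
v_\varepsilon\coloneqq\sup\left\{\Tr\rho'_L\;\middle|\;(\rho_i,\rho'_i)\in\mathcal{T},\ \ \rho_i\leq\rho'_{i-1}+\varepsilon I\ \ (1\leq i\leq L)\right\}.
\end{equation*}

If matrices satisfy $AA^\dagger\leq BB^\dagger$, then $A=B\alpha$ for a contraction $\alpha$.
Suppose that $[\Psi]\leq[\Psi']+\varepsilon I$, and apply this fact to $\Psi$ and $\Psi'\oplus\Psi''$, where $[\Psi'']=\varepsilon I$.
We obtain $\Psi=(\alpha\otimes I)\Psi'+\zeta$ with $\|\alpha\|\leq1$ and $\|\zeta\|^2\leq\varepsilon\dim\F$.
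All letters have norm at most $N$.
Hence every feasible point has $\rho'_L=[W\psi+\zeta']$, where $W$ is a word of length $L$ and $\|\zeta'\|\leq LN^L\sqrt{\varepsilon\dim\F}$.
By Lemma \ref{lem:word}, we can fix $\varepsilon>0$ with $v_\varepsilon\leq3$.

The zero point is strictly feasible.
By the Lagrange multiplier theorem for convex problems \cite[Section 8.3]{luenberger}, there are $Q_0,\ldots,Q_{L-1}\geq0$ such that
\begin{equation*}
\Tr\rho'_L+\sum_{i=1}^L\Tr[Q_{i-1}(\rho'_{i-1}+\varepsilon I-\rho_i)]\leq3
\end{equation*}
on all of $\mathcal{T}^L$.
With $Q_L=I$, this implies
\begin{equation*}
\braket{\psi|Q_0|\psi}+\sum_{i=1}^L\big(\Tr[Q_i\rho'_i]-\Tr[Q_{i-1}\rho_i]\big)\leq3 .
\end{equation*}
The zero point gives $\braket{\psi|Q_0|\psi}\leq3$.
Since $\mathcal{T}$ is a cone, each term of the sum is nonpositive on $\mathcal{T}$.
That is, $G^\dagger(I\otimes Q_i)G\leq I\otimes Q_{i-1}$ for every letter $G$.
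The letter $G=I$ gives $Q_{i-1}\geq Q_i\geq I$.
Thus $\Theta_i$ is defined, and it sends every letter to a contraction.
This proves (a).

For (b), let $E_{aa'}$ be the $N\times N$ matrix units.
The letters of the third kind give
\begin{equation*}
\Big\|\sum_aX_a\otimes\Theta_i(\gamma_a)\Big\|\leq K\,\Big\|\sum_aX_a\otimes(E_{a1}\oplus E_{1a})\Big\|
\end{equation*}
for all $X_a$.
Thus the linear map $E_{a1}\oplus E_{1a}\mapsto\Theta_i(\gamma_a)$ has completely bounded norm at most $K$.
Wittstock's theorem \cite[Theorem 8.2]{paulsen} states that a completely bounded map from a subspace of a $C^*$-algebra to the operators on a Hilbert space extends to the algebra with the same completely bounded norm.
Let $\Xi$ be such an extension, and put $R_{i,a}=\Xi(E_{a1}\oplus0)$ and $C_{i,a}=\Xi(0\oplus E_{1a})$.
Since $\|\sum_aE_{1a}\otimes E_{a1}\|=1$, both $\sum_aE_{1a}\otimes R_{i,a}$ and $\sum_aE_{a1}\otimes C_{i,a}$ have norm at most $K$.
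\end{proof}

\begin{lemma}\label{lem:rac}
Suppose that there are Hermitian matrices $B_1,\ldots,B_M$ and unit vectors $\Omega_h\in\mathbb{C}^D$ with $h(x_j)=\braket{\Omega_h|B_j|\Omega_h}$ and $\|B_j\Omega_h\|\leq c$ for all $j$ and all $h\in\mathcal{H}$.
Then $\mathcal{R}(\mathcal{H})\leq c\sqrt{2\ln D/M}$.
\end{lemma}
\begin{proof}
Choose any $h_\epsilon\in\mathcal{H}$ for each sign vector $\epsilon$, and prepare a register $\mathsf{Q}$ in the state $\Omega_{h_\epsilon}$.
Let $y_j$ be the outcome when $B_j$ is measured on it.
Then
\begin{equation*}
\mathbb{E}[\epsilon_jh_\epsilon(x_j)]=\mathbb{E}[\epsilon_jy_j]\leq c\sqrt{\mathbb{E}\big[\mathbb{E}[\epsilon_j\mid y_j]^2\big]}\leq c\sqrt{2I(\epsilon_j:y_j)}\leq c\sqrt{2I(\epsilon_j:\mathsf{Q})},
\end{equation*}
where $I(\cdot:\cdot)$ is the mutual information in nats, and the three steps use the Cauchy--Schwarz, Pinsker, and data processing inequalities.
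The signs are independent, so the chain rule gives $\sum_jI(\epsilon_j:\mathsf{Q})\leq I(\epsilon:\mathsf{Q})\leq\ln D$.
We sum over $j$ and use the Cauchy--Schwarz inequality again.
\end{proof}

The last lemma is used only for Theorem \ref{thm2}.
We refer to \cite{fh} for the standard facts on roots, weights, and spin modules.

\begin{lemma}\label{lem:lie}
Let $q\geq2$, and let a compact simple Lie algebra $\mathfrak{s}$ act on a space that has an irreducible submodule of dimension greater than $(\dim\mathfrak{s})^{2q^2}$.
Suppose that $0\neq H\in i\mathfrak{s}$ has at most $q$ distinct eigenvalues on each irreducible submodule.
Then the following statements hold.
\begin{enumerate}
\item[(a)] Every highest weight that occurs is a sum of at most $q-1$ fundamental weights.
\item[(b)] The algebra $\mathfrak{s}$ is of type $A$, $B$, $C$, or $D$. On its defining module, $H$ has rank less than $4q$, after subtraction of a scalar in type $A$.
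\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a Cartan subalgebra containing $iH$.
The long roots span its dual, so $\alpha(H)\neq0$ for some long root $\alpha$.
Choose the positive roots so that $\alpha$ is the highest root.
If $\lambda$ is a highest weight and $\ell=\langle\lambda,\alpha^\vee\rangle$, the weights $\lambda,\lambda-\alpha,\ldots,\lambda-\ell\alpha$ give $\ell+1$ distinct eigenvalues.
Thus $\ell\leq q-1$, and each fundamental weight in $\lambda$ contributes at least one to $\ell$.

(b) Let $\lambda$ belong to the large submodule.
This submodule lies in a tensor product of at most $q-1$ fundamental modules, so one of them has dimension greater than $(\dim\mathfrak{s})^{2q+2}$.
This excludes the exceptional algebras, whose fundamental modules have dimension less than $(\dim\mathfrak{s})^5$.

In the classical types, let $m\leq\dim\mathfrak{s}$ be the dimension of the defining module, and use the standard coordinates for $\lambda$ and $H$.
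The large fundamental module is either a spin module, in which case the rank of $\mathfrak{s}$ exceeds $2q$, or a submodule of $\wedge^p\mathbb{C}^m$ with $\min\{p,m-p\}>2q$.

In types $B$, $C$, and $D$, it follows that the rank exceeds $2q$ and that $\lambda$ has at least $2q$ nonzero coordinates.
Suppose that $H$ also has $2q$ nonzero coordinates.
A Weyl group element makes $\lambda_aH_a>0$ at $2q$ positions; in type $D$, a spare coordinate fixes the parity of the sign changes.
Changing these signs of $\lambda$ two at a time gives $q+1$ strictly decreasing eigenvalues, which is a contradiction.
Thus $H$ has rank less than $4q$.

In type $A$, there are $q$ disjoint pairs of unequal coordinates of $\lambda$.
If $H$ also had $q$ such pairs, we could place those of $\lambda$ on them in the same order and transpose them one at a time, which again gives $q+1$ eigenvalues.
Hence a maximal disjoint family of unequal pairs of $H$ covers at most $2q-2$ coordinates, and all other coordinates of $H$ are equal.
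\end{proof}

\subsection{Rademacher complexity of quantum circuits}
We now isolate the way in which the trainable parameters enter a network.

\begin{definition}(Query circuit)
A query circuit of length $L$ assigns to real unit vectors $u=(u_1,\ldots,u_L)$ the operator
\begin{equation}
W(u)=\alpha_L\Lambda_L\alpha_{L-1}\cdots\alpha_1\Lambda_1\alpha_0\in\Cl_N,\qquad\Lambda_i=(I-\Pi_i)\otimes I+\Pi_i\otimes\gamma(u_i).
\end{equation}
Here the $\Pi_i$ are fixed orthogonal projections, possibly zero, and the $\alpha_i$ are fixed scalar contractions, with $\alpha_0$ a column and $\alpha_L$ a row.
\end{definition}
A product of query circuits is a query circuit, and the lengths add.

\begin{lemma}\label{lem:local}
Let $A$ be supported on the modes $e_1,\ldots,e_k$, with $\|A\|\leq1$.
For orthonormal $u_1,\ldots,u_k$, let $A[u]$ be obtained by replacing each $\gamma(e_a)$ with $\gamma(u_a)$.
Then $A[u]$ is the value at $(u_1,\ldots,u_k,u_k,\ldots,u_1)$ of a query circuit that depends only on $A$ and the $e_a$.
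\end{lemma}
\begin{proof}
For $S\subseteq\{1,\ldots,k\}$, let $\gamma_S$ be the product of the $\gamma(e_a)$, $a\in S$, in decreasing order of $a$.
These products are orthonormal for the normalized trace.
Define the matrix $\hat A$ by $\gamma_SA=\sum_{S'}\hat A_{SS'}\gamma_{S'}$.
Its transpose represents right multiplication by $A$, so $\|\hat A\|\leq1$.
The column $J=2^{-k/2}\sum_S\ket{S}\otimes\gamma_S[u]$ is obtained from the uniform superposition by $k$ controlled operators $\gamma(u_a)$.
Moreover,
\begin{equation*}
J^\dagger(\hat A\otimes I)J=2^{-k}\sum_S\gamma_S[u]^\dagger\,\gamma_S[u]\,A[u]=A[u].\qedhere
\end{equation*}
\end{proof}

\begin{proposition}\label{prop}
Let $\rho_1,\ldots,\rho_M$ be density matrices on $\F$, and let $W_1,\ldots,W_M$ be query circuits of length $L$.
Suppose that for each $h\in\mathcal{H}$ there is a tuple $u$ with $h(x_j)=\operatorname{Re}\Tr[\rho_jW_j(u)]$ for all $j$.
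Then
\begin{equation}
\mathcal{R}(\mathcal{H})\leq85\sqrt{\frac{L^3\ln(N+1)}{M}} .
\end{equation}
\end{proposition}
\begin{proof}
Let $m=4K^2L=400L^2$, and define
\begin{equation*}
\phi_i\coloneqq\frac{1}{\sqrt2}\Big(\ket{0}+\sum_{a=1}^Nu_{i,a}\ket{a}\Big)\in\mathbb{C}^{N+1},\qquad\Omega_u\coloneqq\phi_1^{\otimes m}\otimes\cdots\otimes\phi_L^{\otimes m}.
\end{equation*}
Fix a query circuit $W$ and a unit vector $\psi$, and apply Lemma \ref{lem:factor} to $\psi$.
The weights $Q_i$ cancel in pairs, so
\begin{equation}\label{eq:weighted}
\braket{\psi|W(u)|\psi}=\bra{\psi}\alpha_L\tilde\Lambda_L\cdots\alpha_1\tilde\Lambda_1\alpha_0\,Q_0^{1/2}\ket{\psi},
\end{equation}
where $\tilde\Lambda_i=(I-\Pi_i)\otimes\Theta_i(I)+\Pi_i\otimes\Theta_i(\gamma(u_i))$.
On $\F\otimes\mathbb{C}^{N+1}$, define
\begin{equation*}
D_i\coloneqq2\sum_{a=1}^N\big(C_{i,a}\otimes\ket{a}\bra{0}+R_{i,a}\otimes\ket{0}\bra{a}\big).
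\end{equation*}
This operator does not depend on $u$.
It is block off-diagonal, so Lemma \ref{lem:factor}(b) gives $\|D_i\|\leq2K$, and $\braket{\phi_i|D_i|\phi_i}=\Theta_i(\gamma(u_i))$.
Let $\bar D_i$ be the average of $D_i$ over the $m$ registers that hold $\phi_i$.
For any vector $\chi$ of the other systems,
\begin{equation*}
\bar D_i(\chi\otimes\phi_i^{\otimes m})=\Theta_i(\gamma(u_i))\chi\otimes\phi_i^{\otimes m}+\frac1m\sum_{l=1}^m\zeta_l,\qquad\|\zeta_l\|\leq2K\|\chi\|,
\end{equation*}
where $\zeta_l$ is orthogonal to $\phi_i$ in register $l$ and equals $\phi_i$ in the other $m-1$ registers.
The $m+1$ terms are mutually orthogonal.
By Lemma \ref{lem:factor}(a),
\begin{equation}\label{eq:variance}
\|\bar D_i(\chi\otimes\phi_i^{\otimes m})\|^2\leq\Big(1+\frac{4K^2}{m}\Big)\|\chi\|^2=\Big(1+\frac1L\Big)\|\chi\|^2,
\end{equation}
and the same bound holds for $\bar D_i^\dagger$.

Replace each $\Theta_i(\gamma(u_i))$ in Eq.\ (\ref{eq:weighted}) with $\bar D_i$.
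This gives an operator $B$ on $(\mathbb{C}^{N+1})^{\otimes Lm}$ that does not depend on $u$.
Each group of $m$ registers is used exactly once.
Hence $\braket{\Omega_u|B|\Omega_u}=\braket{\psi|W(u)|\psi}$, and Eq.\ (\ref{eq:variance}) together with $\|\Theta_i(I)\|\leq1$ gives
\begin{equation*}
\|B\Omega_u\|^2,\ \|B^\dagger\Omega_u\|^2\leq(1+1/L)^L\braket{\psi|Q_0|\psi}\leq3e<9 .
\end{equation*}
For each $j$, take $W=W_j$, and let $B_j$ be the average of $(B+B^\dagger)/2$ over a spectral decomposition of $\rho_j$.
Lemma \ref{lem:rac} applies with $c=3$ and $\ln D=400L^3\ln(N+1)$, and $3\sqrt{800}<85$.
\end{proof}

\subsection{Main result: Generalization bound logarithmic in the DLA dimension}
As in \cite{ohno}, we allow untrained gates between the trainable layers.
We also allow these gates to re-upload the data.
The model is
\begin{equation}\label{eq:model}
h_\theta(x)=\Tr\big[\rho(x)\,U^\dagger OU\big],\qquad U=V_t(\theta)\,T_t(x)\,V_{t-1}(\theta)\cdots T_1(x)\,V_0(\theta).
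\end{equation}
Here $\rho(x)$ is an arbitrary $n$-qubit state, and the $V_i(\theta)$ are matchgate circuits of any depth and parameterization.
The Hermitian readout $O$ has $\|O\|\leq1$ and is supported on $k_0$ modes.
Each $T_i(x)$ is any unitary supported on $k_i$ modes that do not depend on $x$; it need not be a matchgate.
We put $k\coloneqq k_0+k_1+\cdots+k_t$.
A plain matchgate network is the case $t=0$.

\begin{theorem}\label{thm1}
For the class $\mathcal{H}$ of Eq.\ (\ref{eq:model}) and any inputs $x_1,\ldots,x_M$,
\begin{equation}
\mathcal{R}(\mathcal{H})\leq680\sqrt{\frac{k^3\ln(2n+1)}{M}} .
\end{equation}
Hence, with probability at least $1-\delta$, simultaneously for all $\theta$,
\begin{equation}
\mathcal{L}(h_\theta)-\hat{\mathcal{L}}(h_\theta)=\mathcal{O}\left(\sqrt{\frac{k^3\ln(2n)+\ln(2/\delta)}{M}}\right).
\end{equation}
\end{theorem}
\begin{proof}
Put $\bar V_i=V_{i-1}\cdots V_0$, $\tilde T_i=\bar V_i^\dagger T_i(x)\bar V_i$, and $\tilde O=\bar V_{t+1}^\dagger O\bar V_{t+1}$.
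Then
\begin{equation*}
U^\dagger OU=\tilde T_1^\dagger\cdots\tilde T_t^\dagger\,\tilde O\,\tilde T_t\cdots\tilde T_1 .
\end{equation*}
Each factor has the form $A[u]$, where the contraction $A$ depends only on $x$ and the rotated modes $u$ depend only on $\theta$.
By Lemma \ref{lem:local}, the product is a query circuit of length at most $4k$.
Proposition \ref{prop} and Eq.\ (\ref{eq:gap}) complete the proof.
\end{proof}
By convexity, the same bound holds for an average of such readouts, for example an energy density.

The next theorem makes no reference to fermions.
A generator that acts on $w$ qubits has at most $2^w$ distinct eigenvalues, and a Pauli string has at most two.

\begin{theorem}\label{thm2}
Let $q\geq2$, and let $\g$ be a DLA with simple ideals $\g_1,\ldots,\g_b$, $b\geq1$.
Suppose that each $\g_i$ acts irreducibly on some subspace of dimension greater than $(\dim\g_i)^{2q^2}$.
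Let the Hermitian readout $O$, with $\|O\|\leq1$, be a polynomial in $H_1,\ldots,H_r\in i\g$, each of which has at most $q$ distinct eigenvalues.
Then, for arbitrary input states, the class $\mathcal{H}=\{x\mapsto\Tr[\rho(x)U^\dagger OU]\mid U\in\exp(\g)\}$ satisfies
\begin{equation}
\mathcal{R}(\mathcal{H})\leq C_0\sqrt{\frac{(brq^2)^3\ln\dim(\g)}{M}},
\end{equation}
where $C_0$ is a universal constant.
\end{theorem}
\begin{proof}
The center $\mathfrak{z}$ commutes with $O$, and so does every ideal in which all $H_l$ have zero component.
Let $\mathfrak{s}$ be the sum of the other ideals.
We may assume that $\mathfrak{s}\neq0$ and that $U$ represents an element $g$ of the simply connected group of $\mathfrak{s}$.

Decompose the Hilbert space into orthogonal irreducible $(\mathfrak{z}\oplus\mathfrak{s})$-modules, which we call blocks.
Both $U$ and $O$ preserve the blocks.
Thus $h(x_j)$ is a convex combination of expectations in single blocks, with weights independent of $U$.
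By Jensen's inequality, we may assume that each $\rho(x_j)$ lies in one block, which may depend on $j$.

A block is a tensor product of irreducible $\g_i$-modules, and $\mathfrak{z}$ acts on it by scalars.
Up to a shift, the spectrum of $H_l$ on the block is the sumset of the spectra of its components.
Hence each component has at most $q$ eigenvalues, and Lemma \ref{lem:lie} applies to every ideal in $\mathfrak{s}$.

Let $E_i$ be the defining module of $\g_i$, regarded as a real Euclidean space.
Put $E=\bigoplus_iE_i^{\oplus2q}$ and $N=\dim E$.
Then $N\leq4q\dim\g\leq(\dim\g)^2$, since each ideal in $\mathfrak{s}$ has rank greater than $2q$.
An antisymmetric operator $A$ on $E$ acts on $\F$ by $\hat A=\frac14\sum_{a,a'}A_{aa'}\gamma_a\gamma_{a'}$, and $[\hat A,\gamma(u)]=\gamma(Au)$.
When $\g_i$ acts on one copy of $E_i$, this construction gives the exterior algebra of the defining module in types $A$ and $C$, and the spin modules in types $B$ and $D$.
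In the latter types, two copies give the exterior algebra.
Every fundamental module therefore arises from at most two copies, and disjoint sets of copies give tensor products.
By Lemma \ref{lem:lie}(a), each block embeds isometrically into $\F$ as an $\mathfrak{s}$-module, when $\mathfrak{s}$ acts on a suitable set of \emph{active} copies and trivially on the others.
For an ideal of type $A$, let $J_i$ be the complex structure on its active copies, extended by zero.
The operators $\hat J_i$ commute with each other and with the action, so we choose the embedded block inside a joint eigenspace of them.

Let $F\subseteq E$ be spanned by the ranges, in all copies, of the low-rank operators given by Lemma \ref{lem:lie}(b) for the components of $H_1,\ldots,H_r$.
This space does not depend on the block, and $k\coloneqq\dim F\leq16brq^2$.
On an embedded block, $\mathfrak{z}$ and the $\hat J_i$ are scalars.
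Hence each $H_l$ agrees there with a Hermitian operator $H'_l$ that is supported on $F$ and leaves the block invariant.
Restriction to the block is a $*$-homomorphism on the finite-dimensional algebra generated by $I$ and the $H'_l$, so its kernel is a direct summand.
Thus $O$ agrees on the block with an operator $O'$ that is supported on $F$ and has $\|O'\|\leq1$.

Choose an orthonormal basis $e_1,\ldots,e_k$ of $F$, with each vector inside one copy.
Let $u_a=g^{-1}e_a$, computed with $g$ acting on all copies.
Conjugating $O'$ by the action of $g$ replaces $\gamma(e_a)$ with $\gamma(u_a)$ if the copy is active, and leaves it unchanged otherwise.
In Lemma \ref{lem:local}, we offer both $u_a$ and $e_a$ at each position, and set $\Pi=0$ for the unused one.
All the inputs are then described by query circuits of length $4k$ in one common tuple of vectors.
Proposition \ref{prop} gives the bound.
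\end{proof}
The algebra $\mathfrak{so}(2n)$ satisfies the assumption with $b=1$ and $q=2$ for large $n$, because it acts irreducibly in dimension $2^{n-1}$.
The assumption cannot be removed: for $\g=\mathfrak{su}(2^n)$ and $O=\sigma_1^z$, the network realizes all sign patterns on $2^{n-1}$ basis states.

Training the network is a nonconvex problem.
The same statistical rate can be reached by a convex one, if the predictor is allowed to lie outside $\mathcal{H}$.

\begin{corollary}\label{cor}
Fix $k$, let $t=0$, and let the loss be convex and $1$-Lipschitz on $\mathbb{R}$.
Given the Majorana correlations of order at most $k$ of each input state, a convex program with $n^{\mathcal{O}(k)}$ variables returns a predictor $\hat h$ with
\begin{equation*}
\mathbb{E}\,\mathcal{L}(\hat h)\leq\inf_{h\in\mathcal{H}}\mathcal{L}(h)+\mathcal{O}_k\big(\sqrt{\ln(2n)/M}\big).
\end{equation*}
\end{corollary}
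\begin{proof}
Let $\mathsf{T}^{(r)}_x$ be the tensor with entries $\Tr[\rho(x)\gamma_{a_r}\cdots\gamma_{a_1}]$.
A \emph{flattening} of a tensor is a matrix obtained by dividing its indices into row and column indices.
For a pure state, Lemma \ref{lem:factor} with $L=r$ expresses these entries as
\begin{equation*}
\bra{\psi}(R_{r,a_r}+C_{r,a_r})\cdots(R_{1,a_1}+C_{1,a_1})\,Q_0^{1/2}\ket{\psi}.
\end{equation*}
Each $R_i$ is a map $\mathbb{C}^N\otimes\F\to\F$, and each $C_i$ is a map $\F\to\mathbb{C}^N\otimes\F$, of norm at most $10\sqrt r$.
Thus $\mathsf{T}^{(r)}_x$ is a sum of $2^r$ tensors, one for each flattening, each of which has operator norm at most $\sqrt3(10\sqrt r)^r$ in that flattening.
The same holds for mixed states by averaging.

Write $O=\sum_So_S\gamma_S$, where $|o_S|\leq1$.
Consider the predictors $x\mapsto\operatorname{Re}\sum_So_S\langle z_S,\mathsf{T}_x^{(|S|)}\rangle$, where each $z_S$ is a real tensor whose flattenings all have trace norm at most one.
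This convex class contains $\mathcal{H}$, for which the $z_S$ are products of unit vectors.
For $d_1\times d_2$ matrices, the matrix Khintchine inequality \cite[Theorem 4.1.1]{tropp} gives $\mathbb{E}\|\sum_j\epsilon_jA_j\|\leq\sqrt{2M\ln(d_1+d_2)}\max_j\|A_j\|$.
Applying it to each flattening bounds the Rademacher complexity of the class by $\mathcal{O}_k(\sqrt{\ln(2n)/M})$.
An empirical risk minimizer has expected excess risk at most twice this bound.
\end{proof}

\section{Results}
In this section, we test the bounds on explicit models.
All the statements are analytic, and no numerical simulation is used.

\subsection{Lower bound on the generalization gap}
We say that $\mathcal{H}$ \emph{shatters} $x_1,\ldots,x_d$ with margin $\Delta$ if, for some $c$ and every $s\in\{\pm1\}^d$, there is $h\in\mathcal{H}$ with $h(x_i)=c+\Delta s_i$ for all $i$.
In that case, for $M\geq d$, there is a data distribution for which an empirical risk minimizer $h_*$ satisfies
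\begin{equation}\label{eq:lower}
\mathbb{E}\big[\mathcal{L}(h_*)-\hat{\mathcal{L}}(h_*)\big]\geq\frac{\Delta}{4}\sqrt{\frac dM}.
\end{equation}
To see this, take the loss $(1-yh)/2$, a uniform input among the $x_i$, and an independent uniform label $y=\pm1$.
Every $h$ has expected risk $1/2$.
If $S_i$ is the sum of the labels observed at $x_i$, the expected gap is at least $\frac{\Delta}{2M}\sum_i\mathbb{E}|S_i|$.
Since $\mathbb{E}S_i^2=M/d$ and $\mathbb{E}S_i^4\leq4(M/d)^2$, H\"older's inequality gives $\mathbb{E}|S_i|\geq\frac12\sqrt{M/d}$.
When $\Delta=1$, the usual VC lower bound also shows that \emph{any} agnostic learner needs $\Omega(d/\varepsilon^2)$ data for a small excess risk $\varepsilon$ \cite[Chapter 3]{mohri}.

\begin{theorem}\label{thm3}
Let the trainable layers range over all matchgate circuits, and let $n\geq2w$.
With product input states, the following statements hold.
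\begin{enumerate}
\item[(a)] Let $t=0$, and let $O$ act on the first $w$ qubits, commute with $\mathsf{P}$, and have extreme eigenvalues $c\pm\Delta$. Then $\mathcal{H}$ shatters $\lfloor\log_2(n/w)\rfloor$ inputs with margin $\Delta$.
\item[(b)] For $t=0$ and $O=\sigma_1^x\cdots\sigma_w^x$, it shatters $w\lfloor\log_2(n/w)\rfloor$ inputs with margin one.
\item[(c)] For $O=\sigma^x_1$ and one re-uploading matchgate circuit $T_1(x)$ that may act on all the modes, it can shatter $n-1$ inputs with margin one.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $d=\lfloor\log_2(n/w)\rfloor$, and label the first $2^d$ groups of $w$ consecutive qubits by the vectors $s\in\{\pm1\}^d$.
In input $i$, put group $s$ in an eigenvector of $O$ with eigenvalue $c+\Delta s_i$.
Exchanging the $2w$ modes of two groups is an even permutation, so it is realized by a matchgate circuit.
Since $O$ commutes with $\mathsf{P}$, such a circuit carries $O$ to its translate on any chosen group $s$.

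(b) Take $w$ disjoint segments of $2^d$ qubits.
In each segment, use the $d$ inputs of (a) for the readout $\sigma^x$, with all other qubits in the state $\ket{+}$.
A matchgate circuit can move the factors of $O$ to any one qubit in each segment.

(c) Take $\rho(x)=(\ket{+}\bra{+})^{\otimes n}$ and $V_1=I$, and let $T_1(x)$ exchange the modes of qubits $1$ and $x$ for $x\in\{2,\ldots,n\}$.
An even product of the $\gamma_{2j-1}$ is a matchgate circuit.
Taking it as $V_0$ changes the signs of the $\sigma^x_j$ on any chosen set of even size.
\end{proof}
Since $\dim\mathfrak{so}(2n)=n(2n-1)$, Theorems \ref{thm1} and \ref{thm3}(a) determine the worst-case expected gap for every fixed readout in (a) with $\Delta>0$.
For $M\geq\log_2n$, it is
\begin{equation}
\Theta\left(\sqrt{\frac{\log\dim(\g)}{M}}\right).
\end{equation}
Parts (b) and (c) show that a polynomial dependence on $k$ is necessary, and that the modes touched by re-uploading gates must be counted.

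\subsection{Open and closed boundary conditions}
The transverse field Ising model has the two generators
\begin{equation*}
H_x=\sum_{j=1}^n\sigma_j^x,\qquad H_{zz}=\sum_{j=1}^{n_f}\sigma^z_j\sigma^z_{j+1},
\end{equation*}
where $n_f=n-1$ for the open chain, and $n_f=n$ with $\sigma^z_{n+1}=\sigma^z_1$ for the closed chain.
The DLA dimension is $n^2$ in the first case and linear in $n$ in the second \cite{larocca22,allcock}.
With the readout $O=\sigma_1^z$, the bound of \cite{ohno} therefore suggests that the closed chain generalizes better.
When the two generators have independent angles and the depth is unrestricted, the opposite is true in the worst case over encodings.

\begin{theorem}\label{thm4}
Let $n\geq4$, $O=\sigma^z_1$, and $U\in\exp(\g)$.
For the open chain, $\mathcal{R}(\mathcal{H})\leq1/\sqrt M$ for all input states.
For the closed chain, $\mathcal{H}$ shatters $\lfloor n/2\rfloor-1$ input states with margin one.
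\end{theorem}
\begin{proof}
For the open chain, $U$ is a matchgate circuit and $O=\gamma_1$.
Thus $h(x)=\langle u,v(x)\rangle$, where $u$ is a unit vector and $v_a(x)=\Tr[\rho(x)\gamma_a]$.
We have $\|v(x)\|\leq1$, because $\gamma(u')$ is unitary for every real unit vector $u'$.
Hence $M\mathcal{R}(\mathcal{H})\leq\mathbb{E}\|\sum_j\epsilon_jv(x_j)\|\leq\sqrt M$.

For the closed chain, we use the standard momentum decomposition \cite{lsm}; the resulting structure of the DLA is known \cite{allcock}.
The momenta $p=\pi l/n$, $0<l<n$, belong to the sector $\mathsf{P}=1$ for odd $l$ and to the sector $\mathsf{P}=-1$ for even $l$.
Let $\tau_p^x,\tau_p^y,\tau_p^z$ be Pauli operators on the two states in which the modes $\pm p$ are both empty or both occupied.
They are defined to vanish when the pair is singly occupied, and on the other parity sector.
With suitable phase conventions,
\begin{equation*}
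H_x=2\sum_p\tau_p^z+H'_x,\qquad H_{zz}=2\sum_p(\sin p\;\tau_p^x-\cos p\;\tau_p^z)+H'_{zz},
\end{equation*}
where $H'_x$ and $H'_{zz}$ come from the momenta $0$ and $\pi$, and commute with each other and with all the $\tau_p$.
Thus $[H_x,H_{zz}]=8i\sum_p\sin p\,\tau_p^y$ and $[H_x,[H_{zz},\tau_p^y]]=-16\cos p\,\tau_p^y$.
The numbers $\cos p$ are distinct, so polynomial interpolation gives $i\tau_p^y\in\g$ for every $p$.

There are $\lfloor n/2\rfloor$ momenta in the sector $\mathsf{P}=1$, and we set one of them aside.
For each other $p$, let $\phi_p$ be an occupation basis state in which the pair $\pm p$ is empty, the pair set aside is filled so that $\mathsf{P}=1$, and all remaining pairs are singly occupied.
For signs $s_p$ on these momenta, put
\begin{equation*}
U_s=\prod_{p:\,s_p=-1}\exp(i\pi\tau_p^y)\in\exp(\g).
\end{equation*}
Then $U_s\phi_p=s_p\phi_p$.
Moreover, $U_s$ is the identity on the sector $\mathsf{P}=-1$, which contains $O\phi_p$.
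The input $(\phi_p+O\phi_p)/\sqrt2$ is therefore mapped to $(s_p\phi_p+O\phi_p)/\sqrt2$, an eigenvector of $O$ with eigenvalue $s_p$.
\end{proof}
This is consistent with Theorem \ref{thm1}, because the bond $\sigma_n^z\sigma_1^z$ is not quadratic in the Majorana operators.

\section{Discussion}
In this section, we return to the question raised in \cite{ohno} of which models combine the absence of BPs, overparameterization, and good generalization.

Matchgate networks with readouts on a bounded number of modes have no BP for suitable input states \cite{diaz}, and they can be overparameterized with polynomially many parameters \cite{larocca23}.
By Theorem \ref{thm1}, they also generalize from $\mathcal{O}(\log n)$ data, however many parameters are used.
Hence the three properties are compatible at $\dim(\g)=\Theta(n^2)$, and the restriction $\dim(\g)=\mathcal{O}(n)$ is not needed.
By Theorem \ref{thm4}, choosing the smaller algebra can even increase the sample size from a constant to $\Omega(n)$.

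For these models, the quantity to keep small is the number of modes through which the readout and the data-dependent gates reach the state.
This also addresses the question about data re-uploading left open in \cite{ohno}.
Polylogarithmically many re-uploading gates on a bounded number of modes each keep the sample size polylogarithmic.
A single re-uploading layer across the whole chain can raise it to $\Omega(n)$.

The scope of the results should be noted.
They concern additive accuracy with $\|O\|\leq1$, and the constants have not been optimized.
A gate or readout in the middle of the chain that does not commute with $\mathsf{P}$ carries a Jordan--Wigner string, which counts toward $k$.
Finally, the results are statistical and make no claim of a computational quantum advantage.

\section{Conclusion}
We determined the worst-case generalization gap of matchgate networks with a fixed, parity-preserving local readout to be $\Theta(\sqrt{\log\dim(\g)/M})$ (Theorems \ref{thm1} and \ref{thm3}).
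The upper bound extends to DLAs with a bounded number of simple ideals that act irreducibly on large spaces (Theorem \ref{thm2}), and for matchgate networks the rate is reached by convex optimization (Corollary \ref{cor}).
The Ising chain shows that DLA dimensions alone can rank two models in the wrong order (Theorem \ref{thm4}).

Two questions remain for future work.
The first is the optimal power of $k$ in the sample size, which we have placed between one and three.
The second is the exact sample complexity of matchgate networks when the readout acts on all the modes.

\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A}, 463:3089--3114, 2007.
\bibitem{allcock} J. Allcock, M. Santha, P. Yuan, and S. Zhang. On the dynamical Lie algebras of quantum approximate optimization algorithms. arXiv:2407.12587, 2024.
\bibitem{banchi} L. Banchi, J. Pereira, and S. Pirandola. Generalization in quantum machine learning: A quantum information standpoint. \emph{PRX Quantum}, 2:040321, 2021.
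\bibitem{bgjlr} A. S. Bandeira, S. Gopi, H. Jiang, K. Lucca, and T. Rothvoss. Tensor concentration inequalities: A geometric approach. In \emph{Proc. STOC}, 2025.
\bibitem{fock} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
\bibitem{carlenlieb} E. A. Carlen and E. H. Lieb. Optimal hypercontractivity for Fermi fields and related non-commutative integration inequalities. \emph{Commun. Math. Phys.}, 155:27--46, 1993.
\bibitem{caro} M. C. Caro et al. Generalization in quantum machine learning from few training data. \emph{Nat. Commun.}, 13:4919, 2022.
\bibitem{cheng} H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. \emph{Quantum Inf. Comput.}, 16:615--656, 2016.
\bibitem{christiansen} M. R. Christiansen. Hilbert--Schmidt estimates for fermionic 2-body operators. arXiv:2305.00834, 2023.
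\bibitem{diaz} N. L. Diaz, D. Garc\'ia-Mart\'in, S. Kazi, M. Larocca, and M. Cerezo. Showcasing a barren plateau theory beyond the dynamical Lie algebra. arXiv:2310.11505, 2023.
\bibitem{du} Y. Du, Z. Tu, X. Yuan, and D. Tao. Efficient measure for the expressivity of variational quantum algorithms. \emph{Phys. Rev. Lett.}, 128:080506, 2022.
\bibitem{fh} W. Fulton and J. Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{hm} U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.}, 250:588--624, 2007.
\bibitem{kerenidis} I. Kerenidis. Scalable quantum machine learning: Trainability, expressivity and efficiency. arXiv:2607.24014, 2026.
\bibitem{larocca22} M. Larocca et al. Diagnosing barren plateaus with tools from quantum optimal control. \emph{Quantum}, 6:824, 2022.
\bibitem{larocca23} M. Larocca, N. Ju, D. Garc\'ia-Mart\'in, P. J. Coles, and M. Cerezo. Theory of overparametrization in quantum neural networks. \emph{Nat. Comput. Sci.}, 3:542--551, 2023.
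\bibitem{lsm} E. Lieb, T. Schultz, and D. Mattis. Two soluble models of an antiferromagnetic chain. \emph{Ann. Phys.}, 16:407--466, 1961.
\bibitem{luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{lpp} F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.}, 29:241--260, 1991.
\bibitem{mohri} M. Mohri, A. Rostamizadeh, and A. Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2nd edition, 2018.
\bibitem{nayak} A. Nayak. Optimal lower bounds for quantum automata and random access codes. In \emph{Proc. FOCS}, 1999.
\bibitem{ohno} H. Ohno. Generalization analysis of quantum neural networks using dynamical Lie algebras. arXiv:2504.09771, 2025.
\bibitem{ohno26} H. Ohno. Rademacher complexity bounds for parameterized quantum circuits generated by Pauli strings. arXiv:2605.29546, 2026.
\bibitem{paulsen} V. Paulsen. \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.
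\bibitem{ragone} M. Ragone et al. A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits. \emph{Nat. Commun.}, 15:7172, 2024.
\bibitem{pacbayes} P. Rodriguez-Grasa, M. C. Caro, J. Eisert, E. Gil-Fuster, F. J. Schreiber, and C. Bravo-Prieto. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964, 2026.
\bibitem{ssr} H. Shapourian, K. Shiozaki, and S. Ryu. Partial time-reversal transformation and entanglement negativity in fermionic systems. \emph{Phys. Rev. B}, 95:165101, 2017.
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\bibitem{visconti} F. L. A. Visconti. Hilbert--Schmidt norm estimates for fermionic reduced density matrices. arXiv:2504.03488, 2025.
\bibitem{yang} C. N. Yang. Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors. \emph{Rev. Mod. Phys.}, 34:694--704, 1962.
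\end{thebibliography}

\end{document}
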